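# The Polynomial Degree of Community Recovery on Sparse Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the planted model of sparse hypergraphs in which all communities have the same mean degree $c$. For every fixed kernel on $q$ labels and every sufficiently large constant $c$, we determine up to a constant factor the polynomial degree needed to estimate each part of the community structure. The kernel defines a chain of at most $q-1$ successive refinements of the trivial partition of the labels. The $j$-th refinement needs degree of order $(\log N/\log c)^j$, and this degree suffices. Anything finer than the last one needs degree $\Omega(N)$. The lower bounds hold for all $c\ge1$. On graphs the exponent $j$ never exceeds one, whereas a strictly positive kernel on triples attains $q-1$. For that kernel the non-backtracking matrix has at most one informative outlier. Yet for large $c$, $q-1$ adaptive rounds of spectral clustering label all but a small fraction of the vertices correctly, without knowing the kernel.

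## I. Introduction

When hidden labels are inferred from a network, two questions arise. One is whether any structure can be detected, and the other is how much of it a given method can recover. Spectral methods answer the first question very well. This paper concerns the second.

Angelini, Caltagirone, Krzakala and Zdeborová [1] proposed to find $q$ communities in a sparse hypergraph from $q-1$ eigenvectors of one non-backtracking matrix. They argued that this method has the same detection threshold as belief propagation, and that it can learn the rule that generated the hyperedges. Detection down to their threshold has since been proved for two blocks [2], for general kernels [3], and for non-uniform hypergraphs [4]. These results concern the structure that is visible in the pair marginal of the kernel.

The usual way to ask whether a better matrix could see more is to study low-degree polynomials [5], [6]. Power iteration on a matrix with bounded-degree entries and a constant spectral gap produces polynomials of degree $O(\log N)$. Such polynomials are often taken as a proxy for all efficient algorithms [8, Hypothesis 3.1], and on the graph block model they reproduce the Kesten–Stigum threshold [5], [7].

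The proxy is known to fail in several settings. Koehler and Mossel [9] showed this for broadcasting on trees, and there are counterexamples for testing [10]–[14]. The closest in form is that of Mao [13], who uses Reed–Muller codes to build dense graph distributions that fool degree $(\log N)^{r}$ but are caught by a rank test. These works give separations for particular constructions. They do not concern the block model.

Here we find the required degree for every kernel in the model of [1], provided that the mean degree is a large enough constant. As the polynomial degree grows, the optimal error falls in steps. The steps occur at the integer powers of $\log N/\log c$, and their heights can be read from the kernel by linear algebra. To our knowledge, no block model was previously known to have a step between logarithmic and polynomial degree.

The higher steps come from hyperedges. A triple can say how two vertices are related in a way that is readable only once something is known about the third. Each such dependence multiplies the degree by $\log N$, although it costs an algorithm only one more eigenvector computation. In the worst case the $q-1$ directions sought in [1] appear one at a time. Similar sequential learning is known as a staircase in the study of neural networks and multi-index models [15], [16], and we borrow that name.

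Sec. II describes an iterated spectral algorithm. Sec. III defines the model and states the results. Sec. IV proves the lower bound and its consequences for eigenvectors and for kernel learning. Sec. V proves the matching upper bound and analyzes the algorithm. Sec. VI treats the extremal example, and Sec. VII concludes.

## II. Iterated Spectral Algorithm

The input is a $k$-uniform hypergraph on $N$ vertices, its mean degree $c$, and the number $q$ of labels. The kernel is not used.

- Order the vertices of each hyperedge at random, and put each hyperedge into one of $q$ batches at random. Start with all vertices in one cluster.
- For $r=1,\dots,q-1$, perform the following three steps.
  1. For each tuple $\mathbf V=(V_3,\dots,V_k)$ of current clusters, form a graph. It joins $u$ and $v$ if batch $r$ contains a hyperedge $(u,v,y_3,\dots,y_k)$ or $(v,u,y_3,\dots,y_k)$ with every $y_i\in V_i$. Delete the edges at its $\lfloor N/c^2\rfloor$ vertices of largest degree. Let $\hat A^{\mathbf V}$ be a best rank-$q$ approximation of the remaining adjacency matrix.
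  2. Represent $u$ by the point that concatenates the rows $(\sqrt N/c)\hat A^{\mathbf V}_u$, over all $\mathbf V$, with the indicator vector of its current cluster.
  3. Put $\rho=1/\log c$ and cluster afresh. While some unassigned point has at least $\rho N$ unassigned points within distance $2\rho$, form a cluster from all unassigned points within $4\rho$ of it. Add the leftover points to the first cluster.
- Estimate the kernel by counting the hyperedges of the last batch according to the clusters of their vertices.

The running time is polynomial. The first round is ordinary regularized spectral clustering [18], [19]. Later rounds contract the adjacency tensor against the current estimate, as tensor power methods do [20].

## III. The Model

Fix $k\ge3$. The labels $a_1,\dots,a_N\in\{0,\dots,q-1\}$ are independent, and label $a$ has probability $n_a>0$. Functions of a label carry the inner product $\langle f,g\rangle=\sum_a n_af(a)g(a)$. A *kernel* is a symmetric nonnegative function $W$ of $k$ labels. We write
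$$W(\cdot,f_2,\dots,f_k):\ a\mapsto \mathbb E\Big[W(a,b_2,\dots,b_k)\prod_{i=2}^k f_i(b_i)\Big],$$
where the $b_i$ are independent labels.

Given the labels, each $k$-set $e$ is a hyperedge of $G$ independently, with probability
$$p\,W(a_e),\qquad p=c\,(k-1)!/N^{k-1}.$$
Its indicator is $G_e$. As in [1], all labels have the same mean degree $c$, which means that $W(\cdot,1,\dots,1)=1$.

The prior, $W$ and $c\ge1$ are fixed as $N\to\infty$. The letter $C$ denotes constants that depend only on $W$ and the prior, and it may change from line to line. The symbols $O(\cdot)$ and $o(\cdot)$ may also depend on $c$ and on the index $j$ below.

### A. The depth of a kernel

Call a linear space $F$ of functions of a label *closed* if it contains $1$, is stable under pointwise products, and contains $W(\cdot,f_2,\dots,f_k)$ whenever all $f_i\in F$. The first two conditions say that $F$ consists of the functions constant on the classes of a partition. The third says that counting hyperedges according to these classes does not split any class.

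Let $F_0$ be the constants, which form a closed space. For $j\ge1$ put
$$E_j=\operatorname{span}\{W(\cdot,g,f_3,\dots,f_k):\ g\text{ arbitrary},\ f_3,\dots,f_k\in F_{j-1}\}.$$
Let $F_j$ be the smallest closed space containing $F_{j-1}$ and $E_j$. Thus $E_j$ is what a matrix can see once $F_{j-1}$ is known at the other $k-2$ vertices of each hyperedge.

The *depth* $h$ is the first index with $F_{h+1}=F_h$. The chain is constant from then on, and $h\le q-1$. Let $q_j=\dim F_j$ be the number of classes of $F_j$. The orthogonal projector on $F_j$ has matrix
$$\Pi_j(a,b)=\sum_{\varphi}\varphi(a)\varphi(b)=\frac{\mathbf 1\{a,b\text{ lie in the same class}\}}{\text{probability of the class of }a},$$
where $\varphi$ runs over an orthonormal basis of $F_j$.

### B. Results

Labels may be identifiable only up to symmetry, so we estimate functions of the pair $(a_1,a_2)$. All polynomials are in the variables $G_e$, and their coefficients may depend on the model. Put
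$$w=\max W,\qquad \Lambda=e^{k+1}cw,\qquad \ell=\frac{\log N}{4\log(2\Lambda)}.$$

**Theorem 1 (lower bound).** *Let $c\ge1$ and fix $j\ge1$. Let $\varphi,\psi$ have unit norm, with $\varphi\perp F_{j-1}$. Every polynomial $f$ of degree at most $(\ell/4)^j$ satisfies*
$$\big|\mathbb E[f(G)\,\varphi(a_1)\psi(a_2)]\big|\le O(N^{-1/8})\sqrt{\mathbb E f^2}.$$
*If $\varphi\perp F_h$, the same holds up to degree $\delta N$, for some $\delta=\delta(W,c)>0$.*

**Theorem 2 (upper bound).** *There is a $C$ such that, for $c\ge C$ and $0\le j\le h$, some polynomial $f$ of degree at most $C(\log N/\log c)^j$ satisfies*
$$\mathbb E[f\mid a_1,a_2]=\Pi_j(a_1,a_2),\qquad \operatorname{Var}(f\mid a_1,a_2)\le C/\sqrt c+o(1).$$

To combine the two, let $X=\mathbf 1\{a_1=a_2\}/n_{a_1}$. Following [6], let $\mathrm{MMSE}_D$ be the minimum of $\mathbb E(f-X)^2$ over polynomials of degree at most $D$. The best constant has error $q-1$.

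**Corollary 3.** *There is a $C$ such that the following holds for $c\ge C$ and $0\le j\le h$. If*
$$C\Big(\frac{\log N}{\log c}\Big)^{j}\le D\le\frac1C\Big(\frac{\log N}{\log c}\Big)^{j+1},$$
*then*
$$q-q_j-o(1)\le \mathrm{MMSE}_D\le q-q_j+C/\sqrt c+o(1).$$
*For $j=h$ the range extends to $D\le\delta N$.*

*Proof.* The variable $Y=X-\Pi_j(a_1,a_2)$ is the sum of $\varphi(a_1)\varphi(a_2)$ over an orthonormal basis of $F_j^\perp$. Hence $\mathbb EXY=\mathbb EY^2=q-q_j$, and Theorem 2 gives the upper bound.

The optimal $f$ has $\mathbb Ef^2\le\mathbb EX^2=q$. Theorem 1, applied with $j+1$, gives $\mathbb E(X-f)Y=q-q_j-o(1)$. The lower bound follows by Cauchy–Schwarz. ∎

Everything that polynomials gain before linear degree is available in polynomial time.

**Theorem 4.** *There is a $C$ such that, for $c\ge C$, the algorithm of Sec. II returns $q_h$ clusters with high probability. They agree with the classes of $F_h$ on all but a fraction $C\log^2c/c$ of the vertices. The average of $W$ over each $k$-tuple of classes is estimated within the same error.*

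Sec. VI gives kernels with $q_j=j+1$ for all $j\le q-1$. For them, each factor of $\log N$ in the degree buys exactly one community.

## IV. Properties of Polynomials on the Planted Model

We show that, outside a rare event, every small monomial is exactly orthogonal to the target. Exact orthogonality also underlies the tree bound of [9]. The argument for the linear-degree case is the expansion argument familiar from pairwise independent constraint satisfaction, as in [17].

### A. A cover that does not depend on the labels

Let $H$ contain each $k$-set independently with probability $pw$, independently of the labels. We obtain $G$ by keeping each $e\in H$ with probability $W(a_e)/w$. For a set $\alpha$ of $k$-sets, write $G_\alpha=\prod_{e\in\alpha}G_e$. Any function $x$ of the labels satisfies
$$\mathbb E[x\,G_\alpha\mid H]=\mathbf 1\{\alpha\subset H\}\,w^{-|\alpha|}\,\mathbb E\Big[x\prod_{e\in\alpha}W(a_e)\Big].\tag{1}$$

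The *excess* of a graph is its number of links minus its number of nodes. If $\alpha$ has $m$ hyperedges covering $v$ vertices, its factor graph has excess $\operatorname{ex}(\alpha)=(k-1)m-v$. Call a vertex *exposed* if it is covered by some $\alpha\subset H$ with $|\alpha|\le\ell$ and $\operatorname{ex}(\alpha)\ge0$.

**Lemma 5.** *There is a $\delta>0$ such that the following hold with probability $1-O(N^{-1/4})$.*

*(a) Every $\alpha\subset H$ with $k|\alpha|\le\sqrt N$ has $\operatorname{ex}(\alpha)\le|\alpha|/\ell$.*

*(b) Vertex 1 is not exposed. No $\alpha\subset H$ with $|\alpha|\le\ell$ and $\operatorname{ex}(\alpha)\ge-1$ covers both 1 and 2.*

*(c) Every $\alpha\subset H$ with $4\le|\alpha|\le\delta N$ has $\operatorname{ex}(\alpha)<|\alpha|/4$.*

*Proof.* Since $v\le km$, the expected number of $\alpha\subset H$ with $m$ hyperedges, $v$ vertices and excess $t$ is at most
$$\Big(\frac{eN}{v}\Big)^v\Big(\frac{e\,v^k\,pw}{k!\,m}\Big)^m\le\Lambda^m\Big(\frac vN\Big)^t.\tag{2}$$

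A violation of (a) has $v\le\sqrt N$, $t\ge1$ and $N^{t/4}\ge(2\Lambda)^m$. Then (2) is at most $2^{-m}N^{-t/4}$. The sum over $m,t\ge1$ is $O(N^{-1/4})$.

For (b), symmetry multiplies (2) by $v/N$ if vertex 1 must be covered, and by at most $(v/N)^2$ if both vertices must be covered. In either case we get at most $\Lambda^m km/N$. Since $\Lambda^\ell\le N^{1/4}$, the sum over $m\le\ell$ and $v\le km$ is $O(N^{-1/2})$.

For (c), choose $\delta$ with $\Lambda(k\delta)^{1/4}=1/2$. The expected number of violations is at most
$$\sum_{4\le m\le\delta N}km\,\big(\Lambda(km/N)^{1/4}\big)^m=O(1/N).\qquad∎$$

### B. Proof of Theorem 1

Choose an orthonormal basis by extending $\{1\}$ successively to bases of $F_1,\dots,F_h$ and of the whole space. The *level* of a basis function is the least $i$ for which it lies in $F_i$, or $\infty$ if there is none. A basis function of level at least $i$ is orthogonal to $F_{i-1}$.

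For every $i\ge1$, basis functions obey three rules.

- **(R1)** If $\mathbb E\prod_r\varphi_r(a)\ne0$, the number of factors of level at least $i$ is not exactly one. Otherwise the product of the other factors would lie in $F_{i-1}$.
- **(R2)** If $\langle\varphi_1,W(\cdot,\varphi_2,\dots,\varphi_k)\rangle\ne0$, the number of $\varphi_r$ of level at least $i$ is not exactly one. This holds because $W$ is symmetric and $F_{i-1}$ is closed.
- **(R3)** If the same coefficient is nonzero and $\varphi_1$ has level at least $i+1$, then at least three of the $\varphi_r$ have level at least $i$. Otherwise $k-2$ of $\varphi_2,\dots,\varphi_k$ would lie in $F_{i-1}$, and then $W(\cdot,\varphi_2,\dots,\varphi_k)\in F_i$.

Fix an $H$ that satisfies Lemma 5, and take $N$ large enough that $\ell\ge4$. Let $x=\varphi(a_1)\psi(a_2)$. We claim that (1) vanishes whenever $|\alpha|\le(\ell/4)^j$. By linearity we may assume that $\varphi$ and $\psi$ are basis functions, with $\varphi$ of level at least $j$.

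Let $\alpha\subset H$, and expand each factor $W(a_e)$ in the product basis. A term of the expansion puts a basis function on each link of the factor graph of $\alpha$. Suppose that some term has nonzero expectation. By (R1), vertex 1 has a link of level at least $j$.

For $1\le i\le j$, let $\Gamma_i$ be the component of vertex 1 in the graph formed by the links of level at least $i$. Let $\alpha_i$ be its set of hyperedges, and put $m_i=|\alpha_i|$. Restoring a missing link adds at most one node, so $\operatorname{ex}(\alpha_i)$ is at least the excess of $\Gamma_i$.

By (R1) and (R2), the only possible leaves of $\Gamma_i$ are the vertices 1 and 2. Hence the connected graph $\Gamma_j$ contains either vertex 2 or a cycle. Lemma 5(b) gives $m_j>\ell$.

By (R3), every hyperedge of $\Gamma_{i+1}$ has degree at least three in $\Gamma_i$. The excess of a graph equals $\frac12\sum(\deg-2)$, so
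$$\operatorname{ex}(\alpha_i)\ge\frac{m_{i+1}-2}{2}.\tag{3}$$
Together with Lemma 5(a), this yields
$$m_i\ge\frac\ell4\,m_{i+1}\qquad\text{whenever }m_{i+1}\ge4.\tag{4}$$
Therefore $|\alpha|\ge m_1>(\ell/4)^j$, a contradiction. This proves the claim.

If $\varphi$ has level $\infty$, take $j=h+2$. Then $\Gamma_{h+1}=\Gamma_{h+2}$, and this graph has $m>\ell$ hyperedges. By (3), $\operatorname{ex}(\alpha_{h+1})\ge m/4$, so Lemma 5(c) forces $m>\delta N$. In this case the claim holds for all $|\alpha|\le\delta N$.

Finally, let $\mathcal B$ be the event that Lemma 5 fails. It is determined by $H$, so it is independent of $x$. Thus
$$|\mathbb E fx|=|\mathbb E fx\mathbf 1_{\mathcal B}|\le\sqrt{\mathbb Ef^2}\,\sqrt{\mathbb P(\mathcal B)}.\qquad∎$$

### C. Eigenvectors and kernel learning

A bound on polynomials does not automatically apply to eigenvectors (compare [14]). The next statement applies to them directly. It covers isolated eigenvalues anywhere in the spectrum. Put $\Delta=2\log N/\log\log N$.

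**Proposition 6.** *Let $c\ge1$, $j\ge2$ and $\varphi\perp F_{j-1}$, and put $x=(\varphi(a_u))_{u\le N}$. Let $M(G)$ be a symmetric $N\times N$ matrix whose entries are polynomials of degree at most $d$, where $d\ge1$. Assume that $\|M\|\le1$ whenever $G$ has maximum degree at most $\Delta$.*

*Let $I\subset[-1,1]$ and $g\in(0,1]$ be deterministic, with $d/g=o((\log N)^{j-1})$. Suppose that, with high probability, only $o(N)$ eigenvalues lie within distance $g$ of $I$. Then, with high probability, the projection of $x$ on the eigenvectors with eigenvalues in $I$ has squared norm $o(N)$.*

*Proof.* Suppose that Lemma 5(a) holds, that $u$ is not exposed, and that $v\ne u$. Repeat the preceding argument with $u,v$ in place of $1,2$. Since $m_j\ge1$ and the excess is an integer, (3) gives $\operatorname{ex}(\alpha_{j-1})\ge0$. Hence $m_{j-1}>\ell$, and (4) shows that
$$\mathbb E[x_ux_vG_\alpha\mid H]=0\qquad\text{for }|\alpha|\le(\ell/4)^{j-1}.\tag{5}$$

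Let $\chi(\lambda)=\max\{0,1-\operatorname{dist}(\lambda,I)/g\}$. The squared norm of the projection is at most $x^T\chi(M)x$, and $\mathbb E\operatorname{tr}\chi(M)=o(N)$.

By Jackson's theorem, a $(1/g)$-Lipschitz function on $[-1,1]$ is within $O(1/(gs))$ of a polynomial of degree $s$. Taking $s=\lfloor(\ell/4)^{j-1}/d\rfloor$ gives a polynomial $P$ with $|P-\chi|=o(1)$ on $[-1,1]$.

Work on the event that $H$ satisfies Lemma 5(a), has maximum degree at most $\Delta$, and has $o(N)$ exposed vertices. This event has probability $1-o(1)$, by the binomial tail bound, Lemma 5 and Markov's inequality. On it, $\|P(M)\|\le2$, so the exposed rows contribute $o(N)$ to $x^TP(M)x$. In the other rows, (5) removes the off-diagonal terms in conditional expectation. Since $\chi(M)$ is positive semidefinite,
$$\mathbb E[x^T\chi(M)x\mid H]\le\|\varphi\|_\infty^2\,\mathbb E[\operatorname{tr}\chi(M)\mid H]+o(N).$$
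Markov's inequality finishes the proof. ∎

For example, the adjacency matrix and the Bethe Hessian have $d=1$ and norm $O(\Delta)$. After rescaling, a constant gap becomes $g\asymp1/\Delta$. The proposition therefore applies to them already at $j=2$.

The same obstruction affects learning the rule. Let $\bar W$ be obtained by averaging $W$ over the classes of $F_{j-1}$.

**Proposition 7.** *Let $c\ge1$ and $j\ge2$. Let $f$ have degree at most $(\ell/4)^{j-1}$. Its means $\mu,\bar\mu$ and standard deviations $\sigma,\bar\sigma$ under $W$ and $\bar W$ satisfy $|\mu-\bar\mu|\le O(N^{-1/8})(\sigma+\bar\sigma)$.*

*Proof.* Use the same cover for both kernels, and let $\mathcal E$ be the event of Lemma 5(a). The expansions of (1) with $x=1$ differ only in the terms that have a link of level at least $j$.

For such a term with nonzero expectation, let $\Gamma_i$ be the component of that link among the links of level at least $i$. No $\Gamma_i$ has a leaf, so $\operatorname{ex}(\alpha_{j-1})\ge1$ by (R3). On $\mathcal E$ this gives $m_{j-1}\ge\ell$, and (4) gives $m_1>(\ell/4)^{j-1}$, which is impossible. Hence $\mathbb E[f\mathbf 1_{\mathcal E}]$ is the same in both models. It follows that
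$$(\mu-\bar\mu)\,\mathbb P(\mathcal E)=\mathbb E_W[(f-\mu)\mathbf 1_{\mathcal E^c}]-\mathbb E_{\bar W}[(f-\bar\mu)\mathbf 1_{\mathcal E^c}].$$
Now apply Cauchy–Schwarz. ∎

## V. Matching Estimators

### A. Proof of Theorem 2

Sums over self-avoiding paths estimate the structure seen by one matrix [2], [5]. We nest this construction, joining the side vertices of each path by the estimator of the previous level.

**Gadgets.** A *gadget* has two terminals $s,t$ and a set $U$ of inner vertices. It is a formal linear combination $\sum_\Gamma\beta_\Gamma\Gamma$ of $k$-uniform hypergraphs on $U\cup\{s,t\}$, called its terms. Isolated vertices are allowed, and every hyperedge must contain an inner vertex. The *matrix* of the gadget is
$$R(a,b)=\sum_\Gamma\beta_\Gamma\,\mathbb E\Big[\prod_{e\in\Gamma}W(a_e)\ \Big|\ a_s=a,\ a_t=b\Big].$$
It acts on functions by $(Rf)(a)=\sum_bR(a,b)n_bf(b)$.

We use five operations, always on copies with disjoint sets of inner vertices.

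- A *linear combination* shares the terminals and keeps all inner vertices. It combines the matrices linearly.
- *Series* composition multiplies the matrices as operators.
- *Parallel* composition multiplies them entrywise.
- The *star* of a gadget has two new hyperedges $\{s,y_2,\dots,y_k\}$ and $\{t,y'_2,\dots,y'_k\}$. A copy of the gadget joins $y_i$ to $y'_i$ for each $i$.
- The *bridge* is the same as the star, except that $y_2=y'_2$ and there is no copy for $i=2$.

Suppose that $R=\sum\varphi\otimes\varphi$ is the projector on a space $F$. Its parallel square has matrix $\sum(\varphi\varphi')^{\otimes2}$. Its star has matrix $\sum W(\cdot,\varphi_2,\dots,\varphi_k)^{\otimes2}$. By Parseval's identity its bridge has the same form as its star, but with $\varphi_2$ running over an orthonormal basis of all functions.

All these matrices are positive semidefinite, so the range of a sum of them is the sum of their ranges. For a positive semidefinite $R$, the projector on its range has the form $\sum_{i=1}^q\beta_iR^i$. We call passing to this combination *normalizing*.

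**Construction.** Put $L=\lceil2\log N/\log c\rceil$. Let $\mathcal G_0$ be the empty hypergraph, whose matrix is $\Pi_0=1$. Given $\mathcal G_{j-1}$ with matrix $\Pi_{j-1}$, proceed as follows.

1. Normalize the bridge of $\mathcal G_{j-1}$. The resulting *block* has as its matrix the projector on $E_j$.
2. Put $L$ blocks in series. This *chain* has the same matrix.
3. Add $\mathcal G_{j-1}$ and normalize. This gives the projector on $F_{j-1}+E_j$.
4. Repeat $q$ times: replace the gadget by the normalized sum of its parallel square and its star.

Step 4 enlarges the range until it is closed. Hence the result $\mathcal G_j$ has matrix $\Pi_j$. The chain does not change the matrix. Its role is to make the gadget sparse.

For a set $K$ of hyperedges, let $z(K)$ be the number of independent cycles in its factor graph after $s$ and $t$ are merged.

**Lemma 8.** *For $j\le h$, the gadget $\mathcal G_j$ has the following properties.*

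*(a) It has at most $CL^j$ vertices. The union of its terms has maximum degree at most $C$.*

*(b) If $K$ is contained in a term, then $z(K)\le|K|/L$.*

*(c) Let $S\subset U$, and let $K$ be a set of hyperedges inside $S\cup\{s,t\}$. For all labels on $S\cup\{s,t\}$,*
$$\Big|\sum_{\Gamma\supset K}\beta_\Gamma\,\mathbb E\Big[\prod_{e\in\Gamma\setminus K}W(a_e)\ \Big|\ a_{S\cup\{s,t\}}\Big]\Big|\le C^{|S|+1}.$$

*Proof.* (a) The construction has boundedly many steps. Each step uses boundedly many copies of earlier gadgets, except for the $j$ chain steps. A chain uses $L$ blocks, and each vertex lies in at most two of them.

(b) Suppose that a part $K'$ of $K$ lies in a copy of an earlier gadget. It meets the rest of $K$ only at the terminals of that copy. Deleting it therefore removes at most $z(K')$ independent cycles, where $z(K')$ is computed with those terminals merged.

Delete all such parts. For a linear combination, a series or parallel composition, or a star, what remains has no cycle. These operations therefore preserve (b).

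For a chain, delete the parts inside the copies of $\mathcal G_{j-1}$. What remains is a subset of a path of at least $2L$ hyperedges from $s$ to $t$. It has one cycle if it is the whole path, and none otherwise. So the chain also satisfies (b).

(c) For each of the five operations, condition on the labels of the boundedly many new vertices. The sum becomes a bounded combination of products of the corresponding sums for the copies, with at most two further factors bounded by $w$. This preserves (c), with a larger $C$.

In a chain, call a block *touched* if $S$ contains one of its vertices. At most $2|S|$ blocks are touched, and the other blocks contain no hyperedge of $K$. Condition on the labels of the terminals of the touched blocks. These blocks contribute at most $C^{3|S|}$. The untouched blocks form at most $2|S|+1$ runs. Each run contributes one entry of the projector on $E_j$, whatever its length. ∎

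**The polynomial.** Let $\iota$ be a uniformly random injection of $U$ into $\{3,\dots,N\}$, extended by $\iota(s)=1$ and $\iota(t)=2$. Define
$$f(G)=\mathbb E_\iota\sum_\Gamma\beta_\Gamma\prod_{e\in\Gamma}\frac{G_{\iota(e)}}p.$$
Its degree is at most $CL^j$, and $\mathbb E[f\mid a_1,a_2]=\Pi_j(a_1,a_2)$.

**The variance.** Write $f^2$ using two independent injections $\iota,\iota'$. Their overlap is described by the set $S=\{y\in U:\iota(y)\in\iota'(U)\}$ and the map $\pi:S\to U$ with $\iota=\iota'\circ\pi$ on $S$. We let $\pi$ fix the terminals. A given overlap has probability at most $(2/N)^{|S|}$. The empty overlap contributes at most $\Pi_j(a_1,a_2)^2$ to the conditional second moment.

Given all labels, a hyperedge used by both copies contributes
$$W(a_e)/p=W(a_e)^2+\xi_e,\qquad 0\le\xi_e\le w/p.$$
Expand these sums, and let $K$ be the set of hyperedges at which $\xi_e$ is chosen. For fixed $K$, the sums over $\Gamma\supset K$ and $\Gamma'\supset\pi(K)$ factorize. The two factors are independent given the labels of the shared vertices. Applying Lemma 8(c) to each of them gives
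$$\operatorname{Var}(f\mid a_1,a_2)\le\sum_{S\ne\emptyset,\ \pi,\ K}C^{|S|+|K|+1}\,N^{(k-1)|K|-|S|}\,c^{-|K|}.\tag{6}$$
Here $K$ lies inside $S\cup\{s,t\}$, and each of $K$ and $\pi(K)$ is contained in a term.

Merge the terminals into a root. Let $m$ be the number of components of $K$ that do not contain the root, counting isolated vertices of $S$. Then
$$(k-1)|K|-|S|=z(K)-m,\qquad |S|\le(k-1)|K|+m.$$
By Lemma 8(b), $N^{z(K)}\le c^{|K|/2}$. Each summand of (6) is therefore at most
$$C\,(C/\sqrt c)^{|K|}\,(C/N)^m.$$

It remains to count the summands. By Lemma 8(a), a root component with $b$ hyperedges, together with the restriction of $\pi$ to it, can be chosen in at most $C^b$ ways. Any other component has at most $|U|^2C^b$ choices. Put $\zeta=\sum_{b\ge0}(C/\sqrt c)^b$, which converges for large $c$. Removing the empty overlap, we bound (6) by
$$C\Big[\zeta\sum_{m\ge0}\Big(\frac{C|U|^2\zeta}{N}\Big)^m-1\Big].$$
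Since $|U|$ is polylogarithmic in $N$, this is at most $C/\sqrt c+o(1)$. ∎

### B. Proof of Theorem 4

We use the following case of [18, Theorem 2.1]. Let a graph on $N$ vertices have independent edges with probabilities $p_{uv}$, and put $d=N\max p_{uv}$. With probability at least $1-1/N$, deleting the edges at any set of at most $10N/d$ vertices leaves an adjacency matrix $A'$ with
$$\|A'-\mathbb EA\|\le C_0(\sqrt d+\sqrt{d'}).$$
Here $d'$ is the remaining maximum degree and $C_0$ is an absolute constant.

**The ideal refinement.** Consider a partition of the labels. For a tuple $\mathbf V$ of its classes, put
$$M^{\mathbf V}(a,b)=\mathbb E\big[W(a,b,b_3,\dots,b_k)\,\mathbf 1\{b_i\in V_i\text{ for all }i\}\big].$$
Refine the partition by separating $a$ from $a'$ whenever $M^{\mathbf V}(a,\cdot)\ne M^{\mathbf V}(a',\cdot)$ for some $\mathbf V$.

This replaces an algebra $F$ of functions by the algebra generated by $F$ and all $W(\cdot,g,f_3,\dots,f_k)$ with $f_i\in F$. Starting from $F_0$, the algebra stays inside $F_h$, and it is stable after $q-1$ steps. A stable algebra is closed, and by induction it contains every $F_j$. The final algebra is thus $F_h$.

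**One round.** We may assume that, given the labels, all ordered tuples appear independently in all batches. This changes the law by $O(N^kp^2)=o(1)$ in total variation.

Suppose that the current clusters match the current ideal partition except on a fraction $\varepsilon\le C\log^2c/c$ of the vertices. Condition on the labels and the earlier batches. Each graph formed in this round has independent edges. The probability of $\{u,v\}$ is within $Cc(\varepsilon+o(1))/N$ of
$$\mathbf M_{uv}=\frac{2c}{kqN}\,M^{\mathbf V}(a_u,a_v).$$

The empirical degree distribution of $G$ converges to Poisson$(c)$. For large $c$, fewer than $\lfloor N/c^2\rfloor$ vertices therefore have degree above $2c$, with high probability. The quoted theorem gives $\|A'-\mathbf M\|\le C(\sqrt c+c\varepsilon)$. As $\mathbf M$ has rank at most $q$,
$$\|\hat A^{\mathbf V}-\mathbf M\|_F^2\le8q\,\|A'-\mathbf M\|^2\le C(c+c^2\varepsilon^2).$$

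Define the *ideal point* of a vertex by using $\mathbf M$ and its true class. There is one ideal point for each class of the refined partition. With high probability, distinct ideal points are at distance at least $1/C$. Call a vertex *good* if its point is within $\rho$ of its ideal point. By Markov's inequality, the fraction of vertices that are not good is at most
$$\varepsilon'=\varepsilon+C(1/c+\varepsilon^2)/\rho^2\le C\log^2c/c.$$

For large $c$ we have $\varepsilon'<\rho$, each class has more than $\rho N$ good vertices, and the ideal points are more than $8\rho$ apart. Any centre chosen in step 3 is within $2\rho$ of an unassigned good point. Its cluster then contains all good points of that class and no other good point. Every class not yet found supplies an eligible centre. So the round finds the refined partition, with error at most $\varepsilon'$. Induction over the $q-1$ rounds proves the claim about the clusters.

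**The kernel.** Count the ordered hyperedges of the last batch in a product $V_1\times\dots\times V_k$ of clusters, and divide by $\frac{cN}{kq}\prod_i(|V_i|/N)$. The result has variance $O(1/N)$. Its mean is within $C\log^2c/c$ of the average of $W$ over the corresponding classes. ∎

## VI. Examples

The assortative block model and planted 2-in-4-SAT, the two examples of [1], have depth one. Planted 3-XORSAT has depth zero, so Theorem 1 gives a linear lower bound for it.

The definitions and the proof of Theorem 2 also apply to graphs. When $k=2$, the space $E_j$ does not depend on $j$, so the depth is at most one. Greater depth requires hyperedges.

### A. The staircase kernel

Take $k=3$ and $q\ge3$ equally likely labels. Put $\varphi_0=1$, and for $1\le j\le q-1$ put
$$\varphi_j(a)=\begin{cases}0&a<j-1,\\ 1&a=j-1,\\ -1/(q-j)&a\ge j.\end{cases}$$
These functions are orthogonal. The span $S_j$ of $\varphi_0,\dots,\varphi_j$ consists of the functions constant on $\{j,\dots,q-1\}$. With $\theta=1/(6(q-1))$, define
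$$W=1+\theta\sum_{i=1}^{q-1}\big(\varphi_i\otimes\varphi_i\otimes\varphi_{i-1}+\varphi_i\otimes\varphi_{i-1}\otimes\varphi_i+\varphi_{i-1}\otimes\varphi_i\otimes\varphi_i\big).\tag{7}$$
Then $1/2\le W\le3/2$ and $W(\cdot,1,1)=1$.

The $i$-th summand contributes to $W(\cdot,g,f)$ the function
$$\theta\big[\langle\varphi_i,g\rangle\langle\varphi_{i-1},f\rangle+\langle\varphi_{i-1},g\rangle\langle\varphi_i,f\rangle\big]\varphi_i+\theta\langle\varphi_i,g\rangle\langle\varphi_i,f\rangle\,\varphi_{i-1}.$$
For $i>j$ this vanishes if $f,g\in S_j$, so $S_j$ is closed. For $i>j$ it also vanishes if $f\in S_{j-1}$ and $g$ is arbitrary. Finally,
$$W(\cdot,\varphi_j,\varphi_{j-1})=\lambda_j\varphi_j,\qquad\lambda_j=\theta\|\varphi_j\|^2\|\varphi_{j-1}\|^2>0.\tag{8}$$
By induction $F_j=S_j$. Hence $q_j=j+1$, and the depth takes its largest possible value $q-1$.

For large $c$, Corollary 3 shows that separating all $q$ communities takes degree of order exactly $(\log N/\log c)^{q-1}$. Three communities already need order $\log^2N$. By Proposition 7, polynomials of degree $o((\log N)^{q-2})$ cannot even separate this model from the one in which the last two communities are merged. Theorem 4 performs both tasks in polynomial time.

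The pair marginal of (7) is $1+\theta\,\varphi_1\otimes\varphi_1$, so the matrix $T$ of [1] has rank one. By [3, Theorem 1 and Remark 1], the non-backtracking matrix has, with high probability, one outlier near $2c$ and one for each eigenvalue $\lambda$ of $T$ with $2c\lambda^2>1$. Its other eigenvalues have modulus at most $(1+o(1))\sqrt{2c}$.

Counting outliers therefore suggests at most two groups, however large the constant $c$ is. A partition into two groups has overlap at most $1/(q-1)+o(1)$ in the normalization of [1].

### B. Belief propagation on the staircase

Belief propagation does not stop at the first step. We perturb its factorized fixed point by revealing each label independently with probability $\eta$. The external field is held at its factorized value, which does not depend on the label.

**Proposition 9.** *For the kernel (7) there is a $C$ such that the following holds for $c\ge C$ and every fixed $\eta>0$. After a sufficiently large fixed number of iterations, belief propagation mislabels a given vertex with probability at most $C/c+o(1)$.*

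*Proof.* A neighbourhood of fixed radius converges to a labelled hypertree [3, Sec. 7]. In it, a vertex of label $a$ has Poisson$(c)$ child hyperedges. The two randomly ordered children in each have labels $(b,b')$ with probability $W(a,b,b')/q^2$. Belief propagation computes the posterior on this tree, so it suffices to exhibit one good estimator of finite radius.

We construct estimators $X^j_u$, depending on the subtree below $u$, with conditional mean $\varphi_j(a_u)$ and conditional variance at most $C/c$. Take $X^0=1$. Given $X^{j-1}$, start from $Y_u=\varphi_j(a_u)\mathbf 1\{u\text{ revealed}\}/\eta$ and iterate
$$Y_u\leftarrow\frac1{c\lambda_j}\sum_{\text{child hyperedges }(v,v')}Y_v\,X^{j-1}_{v'}.$$

By (8), the conditional mean remains $\varphi_j(a_u)$. The new conditional variance is at most $(C/c)\max_a\mathbb E[Y^2\mid a]$. For large $c$ this recursion contracts, and finitely many steps give $X^j$. The functions $\varphi_1,\dots,\varphi_{q-1}$ separate the labels, so Chebyshev's inequality completes the proof. ∎

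### C. Perturbed kernels

Depth two or more requires exact degeneracies in $T$. At a fixed mean degree, however, the lower bound survives without them. It is enough to keep the spaces $F_j$ closed, which extends the equal-degree assumption of [1] from $F_0$ to the whole chain.

**Proposition 10.** *Fix $W$ and $c\ge1$. There is an $\epsilon>0$ with the following property. Let $W'$ be a kernel with $|W'-W|\le\epsilon W$, for which the spaces $F_0,\dots,F_h$ of $W$ are closed. Then the first assertion of Theorem 1 holds under $W'$, with these spaces, up to degree $\delta'(\log N)^j$ for some $\delta'=\delta'(W,c,j)>0$.*

*Proof.* Write $W'=(1-\epsilon)W+\epsilon W''$, so that $0\le W''\le2w$. Define $H$, $\Lambda$ and $\ell$ with $2w$ in place of $w$. Mark each hyperedge of $H$ independently with probability $\epsilon$. Use $W''$ on the marked hyperedges and $W$ on the others, and condition on the marks as well as on $H$. Rules (R1) and (R2) still hold, and (R3) holds at unmarked hyperedges.

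Consider the sets of $m>\ell$ hyperedges that have excess at least $-1$ and are more than half marked. By (2), their expected number is at most $km\,N\Lambda^m(2\sqrt\epsilon)^m$. Since $N\le(2\Lambda)^{4m}$, the sum over $m>\ell$ is $O(N^{-1/4})$ when $\epsilon$ is small.

When no such set exists, (3) holds with $m_{i+1}/2$ in place of $m_{i+1}$. Then (4) holds with $\ell/8$ in place of $\ell/4$, and the rest of the proof is unchanged. ∎

For instance, one may add to (7) a small positive multiple of the symmetrization of $\sum_{i\ge1}\varphi_i\otimes\varphi_i\otimes1$. All $q-1$ nontrivial eigenvalues of $T$ then become nonzero, and the lower bound of order $(\log N)^{q-1}$ remains.

## VII. Conclusion

For every kernel with equal mean degrees, and every large enough constant $c$, the error of the best polynomial estimator falls in steps at the degrees $(\log N/\log c)^j$, $j=1,\dots,h$. Up to $C/\sqrt c$, it then stays constant until the degree is linear in $N$. The exponent $h$ is at most $q-1$, and a positive kernel on triples attains this value.

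These results leave the detection threshold of [1] intact, and they limit what can be recovered beyond it. At logarithmic degree no polynomial estimator gets past the first refinement. Repeating a spectral step at most $q-1$ times reaches the last one, still without knowledge of the kernel.

Two restrictions remain. The upper bounds require $c$ to be large in terms of the kernel, so we do not locate the mean degree at which each step first appears. Also, Proposition 6 concerns linear correlation with eigenvectors of symmetric matrices, and it does not cover arbitrary nonlinear processing of those eigenvectors.
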